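\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}

\title{\bf The Limit Theorem for Representation-Aware Wasserstein Profile Inference: A Proof by Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Wasserstein profile inference measures the plausibility of a parameter by the transport cost needed to make it optimal. Wang, Si and Liu obtained the joint limit of this profile and its confidence regions under a cost shaped by an external representation. However, their proof, like its predecessors, passes through a dual problem with nested unbounded suprema, each of which must be localized. We give a short, self-contained proof that uses neither this dual problem nor its localization. The values of the estimating equation attainable within a transport budget form a convex set. A Taylor bound and the Cauchy--Schwarz inequality show that this set is asymptotically a norm ball, and a separating hyperplane decides when it contains zero. The proof covers every norm exponent and every alignment parameter, including infinite ones. It needs fewer assumptions and gives convergence of the confidence regions in Hausdorff distance.
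\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) fits a model against all distributions within a given transport cost of the data, and its statistical behavior depends on how that budget is chosen. Robust Wasserstein profile inference (RWPI) \citep{BKM} chooses it through the profile function $R_n(\beta)$, the least cost of moving the data to a distribution under which $\beta$ is optimal. The sublevel sets of $R_n$ serve as confidence regions.

\citet{WSL} developed RWPI for costs that penalize, or forbid, changes in a given linear representation of the covariates. Their main limit theorem, Theorem~4.1 of that paper, gives the joint weak limit of the rescaled profile and the rescaled confidence region. Their tuning rule and their inference both rest on it. However, the proof is long and imports key steps from earlier work.

The limit itself is simple: it is the square of a norm. This suggests studying $\sqrt{nR_n}$ as the radius at which a growing convex set first reaches the origin. We show that this description leads directly to a proof of the whole theorem.

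\subsection{Related Works}

\textbf{Wasserstein Profile Inference.}
\citet{BKM} found the limit of the profile at the true parameter. \citet{BMS} proved the functional limit and the Painlev\'e--Kuratowski convergence of the regions for the cost $\|\cdot\|_q^2$; see \citet{BMN} for an exposition. These arguments use semi-infinite linear programming duality to write $R_n$ as a supremum over a multiplier, with a further supremum over a displacement at each observation. \citet{WSL} follow this route. They localize the multiplier by appeal to Lemma~A6 of \citet{BMS}, localize and linearize the inner problems, and import a result on convergence of level sets. The higher-order theory of \citet{Lin} also expands the dual. \citet{SS} analyze a related estimator through first-order conditions for the Euclidean cost. However, the costs considered here may be nonsmooth or infinite.

\textbf{Sensitivity of Wasserstein DRO.}
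The first-order expansion of a worst-case expectation over a small Wasserstein ball is well known \citep{BDOW,GCK}. We evaluate the linear term as \citet{BDOW} do, by H\"older's inequality along a coupling and a displacement that attains equality. The linearized problem also appears in Proposition~A.1 of \citet{WSL}, as a formula for computing the limit.

\textbf{Empirical Likelihood and Attainable Moments.}
For divergence balls, \citet{DGN} derive the empirical likelihood theorem from an expansion of worst-case means, and \citet{Namkoong} approximates the attainable means by an ellipsoid. Our strategy is the transport analogue of theirs. We also borrow from \citet{Owen} the use of the fact that the maximum of $n$ i.i.d.\ square-integrable variables is $o(\sqrt n)$. For a scalar moment on a compact space, \citet[Theorem~1]{Meza} characterizes the sublevel sets of a Wasserstein profile by the signs of the extreme attainable moments, without studying sampling limits.

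\subsection{Our Contributions}

We give a new proof of both parts of Theorem~4.1 of \citet{WSL}. The limits are theirs, and for the standard cost they are due to \citet{BMS}.

\textbf{A Proof Without Localization.}
We fix the transport budget first and then compute the support function of the attainable moments. The budget already bounds the displacement in $L^2$, and the argument of a support function can be normalized, so no optimizer has to be localized. The lower bound on the profile, the upper bound and the set convergence all follow from this one estimate. Apart from Slutsky's lemma and continuous mapping, the probabilistic inputs are the ordinary law of large numbers and central limit theorem.

\textbf{Weaker Assumptions.}
We need no linear growth bound on the derivative of the score, no uniform continuity of the Hessian of the loss, and no separate moment condition on the covariates.

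\textbf{Stronger Set Convergence.}
The regions converge in Hausdorff distance. Unlike Painlev\'e--Kuratowski convergence, this rules out pieces of the rescaled region that escape to infinity.

Section~\ref{sec:setup} expresses the profile through attainable moments. Section~\ref{sec:theory} states the theorem and the estimate behind it, and Section~\ref{sec:discussion} concludes. Complete proofs are in the Supplementary Material below.

\section{The Wasserstein Profile as a Radius}
\label{sec:setup}

Let $\PP_n$ be the empirical measure of i.i.d.\ observations $(x_i,y_i)\in\R^d\times\R$, $i\le n$, with law $\PP_*$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $p,q\in[1,\infty]$ for conjugate exponents. The convex conjugate of $f$ is $f^*(z)=\sup_\xi\{\xi^\top z-f(\xi)\}$, and the support function of a set $A$ is $\sigma_A(\xi)=\sup_{w\in A}\xi^\top w$. We use the separation theorem \citep[Theorem~11.3]{Rockafellar} in the following form. For a nonempty convex set $A\subset\R^d$, not necessarily closed,
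\[
\tag{Sep}\label{eq:sep}
\sigma_A(\xi)>\xi^\top w\ \text{ for all }\xi\ne0
\quad\Longrightarrow\quad w\in A.
\]

\subsection{Representation-Aware Profile Inference}

Fix $\Theta=[\theta_1,\ldots,\theta_m]\in\R^{d\times m}$ and $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)$ with $\lambda_j\in[0,\infty]$. The cost $c=c_{q,\Lambda}$ and the seminorm $\varphi=\varphi_{p,\Lambda}$ of \citet{WSL} are given by
\[
c(\Delta)=\|\Delta\|_q^2+\sum_{j=1}^m\lambda_j(\theta_j^\top\Delta)^2,
\qquad
\varphi^2(v)=\inf_{\kappa\in\R^m}\Big\{\|v-\Theta\kappa\|_p^2+\sum_{j=1}^m\lambda_j^{-1}\kappa_j^2\Big\},
\]
with $0^{-1}=\infty$, $\infty^{-1}=0$ and $0\cdot\infty=0$. Note that $|\Delta|^2\le d\,c(\Delta)$ and $\varphi^2(v)\le d|v|^2$. The transport cost $d_c(\PP_n,\QQ)$ is the infimum of $\E[c(X'-X)]$ over couplings of $(X,Y)\sim\PP_n$ and $(X',Y')\sim\QQ$ with $Y'=Y$. An empty infimum is $\infty$.

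For a loss $\ell(x,y;\beta)$, $\beta\in\R^d$, with score $h=-\nabla_\beta\ell$, the profile and the confidence region are
\begin{align*}
R_n(\beta)&=\inf\big\{d_c(\PP_n,\QQ):\E_\QQ[h(X,Y;\beta)]=0\big\},\\
\Omega_n(\delta)&=\bigcup_{\QQ:\,d_c(\PP_n,\QQ)\le\delta}\operatorname*{arg\,min}_{\beta}\E_\QQ[\ell(X,Y;\beta)].
\end{align*}
We write $\Omega_n^+(\delta)$ for the closure of $\bigcap_{\varepsilon>0}\Omega_n(\delta+\varepsilon)$, and $\beta_*$ for the population parameter.

\subsection{Reformulation Through Attainable Moments}

Hold the sample fixed. A \emph{plan} is a joint law of $(X,Y,U)$ such that $(X,Y)\sim\PP_n$ and the \emph{size} $\|U\|_c=(\E[c(U)])^{1/2}$ is finite. We denote the plan by $U$, and $\E$ without a subscript is expectation under it. Define
\begin{gather*}
\mu_n(u,U)=\sqrt n\,\E\big[h(X+n^{-1/2}U,Y;\beta_*+n^{-1/2}u)\big],\\
\M_n(u,r)=\{\mu_n(u,U):\|U\|_c\le r\},
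\qquad
\rho_n(u)=\inf\{r\ge0:0\in\M_n(u,r)\}.
\end{gather*}
Thus $\M_n(u,r)\subset\R^d$ consists of the rescaled moments attainable with budget $r^2/n$.

\begin{proposition}[Primal Form]
\label{prop:primal}
Suppose that $\ell$ is twice differentiable in $(x,\beta)$ and convex in $\beta$, and that $\nabla_x^2\ell$ is bounded for each $\beta$. Then $\M_n(u,r)$ is nonempty and convex, and for $\eta>0$,
\[
nR_n(\beta_*+n^{-1/2}u)=\rho_n^2(u),
\qquad
\sqrt n\big(\Omega_n^+(\eta/n)-\beta_*\big)=\operatorname{cl}\{u:\rho_n(u)\le\sqrt\eta\}.
\]
\end{proposition}

The set $\M_n(u,r)$ is convex even for nonlinear $h$, because a plan may split the mass of an observation.

\section{Asymptotic Theory}
\label{sec:theory}

We first state the limit theorem and then the geometric estimate from which it follows.

\subsection{Limit of the Profile and the Confidence Region}

The dimensions and the cost are fixed as $n\to\infty$. With $\nabla_xh$ and $\nabla_\beta h$ denoting Jacobians, let
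\[
\Xi=[\nabla_xh(X,Y;\beta_*)]^\top,\qquad
J=\nabla_\beta h(X,Y;\beta_*),\qquad
\Sigma=-\E_{\PP_*}[J],
\]
and $\psi(\xi)=\frac14\E_{\PP_*}[\varphi^2(\Xi\xi)]$.

\begin{assumption}
\label{asm:loss}
We impose four conditions on the loss.
\begin{enumerate}[label=(\alph*)]
\item It is twice differentiable in $(x,\beta)$ and convex in $\beta$.
\item Under $\PP_*$, the score $h(X,Y;\beta_*)$ is centered and square integrable, $\Xi$ is square integrable, $J$ is integrable, and $\Sigma\succ0$.
\item There is a continuous function $M$ with $|\nabla_x^2\ell(x,y;\beta)|\le M(\beta)$.
\item There are $a\in(0,1/3]$ and $K\in L^2(\PP_*)$ such that, for $D\in\{\nabla_x,\nabla_\beta\}$ and $|\Delta|+|\zeta|\le3a$,
\[
|Dh(x+\Delta,y;\beta_*+\zeta)-Dh(x,y;\beta_*)|\le K(x,y)(|\Delta|+|\zeta|).
\]
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{asm:nondeg}
$\PP_*(\varphi(\Xi\xi)>0)>0$ whenever $\xi\ne0$.
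\end{assumption}

By equivalence of norms, these conditions are contained in Assumptions~4.1 and~4.2 of \citet{WSL}. In particular, square integrability of $\Xi$ is the existence of the matrix $\E_{\PP_*}[\Xi^\top\Xi]$ that they require to be positive definite.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asm:loss} and~\ref{asm:nondeg} hold, and let $H$ be a centered Gaussian vector with covariance $\operatorname{Cov}_{\PP_*}h(X,Y;\beta_*)$. Then, jointly:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $nR_n(\beta_*+n^{-1/2}\,\cdot\,)\leadsto\psi^*(H-\Sigma\,\cdot\,)$ in $C(\R^d)$, uniformly on compact sets.
\item For every $\eta>0$,
\[
\sqrt n\big(\Omega_n^+(\eta/n)-\beta_*\big)\leadsto\Sigma^{-1}H+\{u:\psi^*(\Sigma u)\le\eta\}
\]
in Hausdorff distance, and hence in the Painlev\'e--Kuratowski sense.
\end{enumerate}
\end{theorem}

\begin{remark}
The profile can be infinite at some $\beta$ for every $n$, for example in least squares when $\lambda_j=\infty$ and $\beta$ is a multiple of $\theta_j$. Part~(1) therefore means that, on each compact set, the process is finite and continuous with probability tending to one and converges weakly in the uniform norm. Likewise, the sets in part~(2) are nonempty and compact with probability tending to one. We prove these assertions as well. Weak convergence is defined by outer expectations, as in \citet[Chapter~18]{vdV}, and agrees with the usual notion for measurable maps.
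\end{remark}

\begin{remark}
Among the omitted conditions is the bound $\|\nabla_xh(x,y;\beta)\|_q\le M'(1+\|x\|_q)$. For squared loss, $\nabla_xh=2(y-x^\top\beta)\mathbb I_d-2x\beta^\top$, so that bound fails under Gaussian noise. Assumption~\ref{asm:loss} holds for this loss whenever $X$, $Y$ and $(Y-X^\top\beta_*)X$ are square integrable and $\E_{\PP_*}[XX^\top]\succ0$.
\end{remark}

\subsection{Limiting Geometry of the Attainable Moments}

Define
\[
s(\xi)=\big(\E_{\PP_*}[\varphi^2(\Xi\xi)]\big)^{1/2},
\qquad
s_*(z)=\max_{s(\xi)=1}\xi^\top z .
\]
The function $s$ is a finite seminorm, and Assumption~\ref{asm:nondeg} says exactly that it is a norm. Its dual norm is $s_*$. Since $\psi=s^2/4$,
\begin{equation}
\label{eq:conjugate}
\psi^*(z)=\sup_{t\ge0}\{t\,s_*(z)-t^2/4\}=s_*^2(z).
\end{equation}
Let $H_n=n^{-1/2}\sum_{i=1}^nh(x_i,y_i;\beta_*)$, so that $H_n\leadsto H$ by the central limit theorem.

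\begin{proposition}[Support Function]
\label{prop:support}
Let Assumptions~\ref{asm:loss} and~\ref{asm:nondeg} hold and fix $T>0$. There are random variables $\varepsilon_n\to0$ almost surely such that, for $n\ge(T/a)^2$,
\[
\tag{Ball}\label{eq:ball}
\big|\sigma_{\M_n(u,r)}(\xi)-\xi^\top(H_n-\Sigma u)-r\big|\le\varepsilon_n
\]
whenever $|u|\le T$, $0\le r\le T$ and $s(\xi)=1$.
\end{proposition}

In words, $\M_n(u,r)$ is nearly the $s_*$-ball with center $H_n-\Sigma u$ and radius $r$. That ball reaches the origin at $r=s_*(H_n-\Sigma u)$, and squaring gives the limit in Theorem~\ref{thm:main}. Since $\M_n(u,r)$ is convex, \eqref{eq:sep} turns this approximation into an exact solution of the nonlinear moment equation.

\section{Discussion}
\label{sec:discussion}

The limit theorem for RWPI reduces to a first-order expansion of worst-case means together with convexity of the attainable moments. The representation enters only through Lemma~\ref{lem:dual}, which identifies $\varphi$ as the dual of $\sqrt c$. The same proof therefore applies to the square of any norm on a subspace, extended by $\infty$ off that subspace, with no smoothness or strict convexity.

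Two directions remain open to this method. First, the error $\varepsilon_n$ is explicit in \eqref{eq:error}, and may yield finite-sample bounds under tail conditions. Second, costs of order other than two would need a different remainder bound, since we use the fact that the cost and the Taylor remainder are both quadratic.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs of Statements}

\subsection{Proof of Proposition~\ref{prop:primal}}

\begin{proof}
Let $d_c(\PP_n,\QQ)<\infty$. Under $\QQ$, the covariate is square integrable and the response takes finitely many values, so the Hessian bound makes $\ell(\cdot\,;\beta)$ integrable for every $\beta$. By convexity, the difference quotients of $\ell$ in $\beta$ with steps in $[-1,1]$ lie between those with steps $\pm1$. Dominated convergence then shows that $h$ is integrable and $\nabla_\beta\E_\QQ[\ell]=-\E_\QQ[h]$. Thus $\beta$ minimizes $\E_\QQ[\ell]$ exactly when $\E_\QQ[h]=0$. It follows that $\{R_n<\delta\}\subset\Omega_n(\delta)\subset\{R_n\le\delta\}$, so $\Omega_n^+(\delta)=\operatorname{cl}\{R_n\le\delta\}$.

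The substitution $U=\sqrt n(X'-X)$ identifies couplings of finite cost with plans and gives both identities. The set $\M_n(u,r)$ contains $\mu_n(u,0)$. It is convex because $\mu_n(u,U)$ and $\|U\|_c^2$ are linear in the law of $(X,Y,U)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:support}}

\begin{proof}
\emph{Step 1: the remainder.}
Let $L\in L^2(\PP_*)$ be the envelope in the Taylor bounds of Lemma~\ref{lem:taylor}, and put
\begin{equation}
\label{eq:gamma}
\gamma_n=n^{-1/2}\max_{i\le n}L(x_i,y_i),\qquad \Sigma_n=-\E_{\PP_n}[J].
\end{equation}
Add the two bounds of that lemma with $\Delta=n^{-1/2}U$ and $\zeta=n^{-1/2}u$, and integrate. For $|u|\le T$ and $\|U\|_c\le T$ this gives
\[
\big|\mu_n(u,U)-(H_n-\Sigma_nu)-\E[\Xi^\top U]\big|
\le\gamma_n\E\big[(|U|+|u|)^2\big]\le4dT^2\gamma_n .
\]

\emph{Step 2: the linear term.}
Let $s_n(\xi)=(\E_{\PP_n}[\varphi^2(\Xi\xi)])^{1/2}$. By Lemma~\ref{lem:dual} and Cauchy--Schwarz, every plan of size at most $r$ satisfies
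\[
\xi^\top\E[\Xi^\top U]\le\E\big[\varphi(\Xi\xi)\sqrt{c(U)}\big]\le r\,s_n(\xi).
\]
This bound is attained. If $s_n(\xi)=0$, take $U=0$. Otherwise take $U=r\varphi(\Xi_i\xi)\Delta_i/s_n(\xi)$ at the $i$th observation, where $\Xi_i$ is the value of $\Xi$ there and $\Delta_i$ is a maximizer in Lemma~\ref{lem:dual} for $v=\Xi_i\xi$. Together with Step~1, this proves \eqref{eq:ball} with
\begin{equation}
\label{eq:error}
\varepsilon_n=\big(4dT^2\gamma_n+T|\Sigma_n-\Sigma|\big)\max_{s(\xi)=1}|\xi|
+T\max_{s(\xi)=1}|s_n(\xi)-1| .
\end{equation}

\emph{Step 3: the error vanishes.}
The strong law of large numbers gives the following limits almost surely. First, $\Sigma_n\to\Sigma$. Second, $\gamma_n^2\le b^2/n+\E_{\PP_n}[L^2\mathbf 1\{L>b\}]$ for every integer $b$, so letting $n\to\infty$ and then $b\to\infty$ gives $\gamma_n\to0$. Third, $s_n\to s$ at all rational points. The seminorms $s_n$ have Lipschitz constants at most $(d\,\E_{\PP_n}|\Xi|^2)^{1/2}$, which are bounded, so this convergence is uniform on the compact set $\{s=1\}$. Hence $\varepsilon_n\to0$.
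\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix $k_0,k>0$, and choose any $T\ge k$ such that $s_*(w-\Sigma u)\le T-3$ for all $|w|\le k_0$ and $|u|\le k$. Take $\varepsilon_n$ from Proposition~\ref{prop:support}, let $n\ge(T/a)^2$, and work on the event
\[
E_n=\{|H_n|\le k_0,\ \varepsilon_n\le1\}.
\]
Since $H_n$ is tight, a large $k_0$ makes $\liminf_n\Pr(E_n)$ as close to one as we wish, whatever the values of $k$ and $T$.

\begin{proof}[Proof of (1)]
Let $|u|\le k$ and $z=H_n-\Sigma u$. Suppose that $s_*(z)+\varepsilon_n<r\le T$; such $r$ exist by the choice of $T$. For $s(\xi)=1$, \eqref{eq:ball} gives
\[
\sigma_{\M_n(u,r)}(\xi)\ge r-s_*(z)-\varepsilon_n>0,
\]
so $0\in\M_n(u,r)$ by \eqref{eq:sep}. Conversely, suppose that $0\in\M_n(u,r)$ with $r\le T$. Choosing $\xi$ with $s(\xi)=1$ and $\xi^\top z=-s_*(z)$ gives
\[
0\le\sigma_{\M_n(u,r)}(\xi)\le r-s_*(z)+\varepsilon_n .
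\]
These two facts show that
\begin{equation}
\label{eq:radius}
\sup_{|u|\le k}\big|\rho_n(u)-s_*(H_n-\Sigma u)\big|\le\varepsilon_n .
\end{equation}
Both terms are at most $T$, so their squares differ by at most $2T\varepsilon_n$. By Proposition~\ref{prop:primal} and \eqref{eq:conjugate}, and because $k_0$ is arbitrary,
\[
\sup_{|u|\le k}\big|nR_n(\beta_*+n^{-1/2}u)-\psi^*(H_n-\Sigma u)\big|\to0
\quad\text{in probability}.
\]
The map $w\mapsto\psi^*(w-\Sigma\,\cdot\,)$ is continuous into $C(\R^d)$, so continuous mapping and Slutsky's lemma give the stated limit. Lemma~\ref{lem:continuity} supplies the continuity of the sample paths.
\end{proof}

\begin{proof}[Proof of (2)]
Put $r=\sqrt\eta$. Since $\Sigma\succ0$, we may take $k$ so large that
\begin{equation}
\label{eq:outside}
u^\top\Sigma u>k_0|u|+(r+2)s(u)\qquad\text{for all }|u|\ge k,
\end{equation}
and we may take $T\ge r+1$. If $|u|=k$ and $\|U\|_c\le r+1$, then \eqref{eq:ball} with $\xi=u/s(u)$ gives
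\[
u^\top\mu_n(u,U)\le u^\top(H_n-\Sigma u)+(r+2)s(u)<0 .
\]
Convexity of the loss makes $t\mapsto u^\top\mu_n(tu,U)$ nonincreasing, so $\mu_n(tu,U)\ne0$ for all $t\ge1$. Hence $\rho_n(u)\ge r+1$ for all $|u|\ge k$. For these $u$, \eqref{eq:outside} also gives $s_*(H_n-\Sigma u)\ge u^\top(\Sigma u-H_n)/s(u)>r$.

The $r$-sublevel sets of both functions therefore lie in the ball on which \eqref{eq:radius} holds. With $B=\{v:s_*(\Sigma v)\le1\}$ we obtain, once $\varepsilon_n<r$,
\[
\Sigma^{-1}H_n+(r-\varepsilon_n)B\ \subset\ \operatorname{cl}\{\rho_n\le r\}\ \subset\ \Sigma^{-1}H_n+(r+\varepsilon_n)B .
\]
By Proposition~\ref{prop:primal}, the middle set is $\sqrt n(\Omega_n^+(\eta/n)-\beta_*)$. It is nonempty and compact, and its Hausdorff distance from $\Sigma^{-1}H_n+rB$ is at most $\varepsilon_n\max_{v\in B}|v|$. By \eqref{eq:conjugate}, $rB=\{u:\psi^*(\Sigma u)\le\eta\}$.

The process and the region are thus within $o_p(1)$ of continuous functions of the same vector $H_n$. Continuous mapping and Slutsky's lemma, applied to the pair, prove (2) jointly with (1).
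\end{proof}

\section{Auxiliary Results}

\subsection{The Dual Seminorm of the Cost}

The following identity is a form of the conjugacy computed in Section~C.4 of \citet{WSL}. We prove it using the same change of variables.

\begin{lemma}
\label{lem:dual}
For every $v\in\R^d$, $\varphi(v)=\max\{v^\top\Delta:c(\Delta)\le1\}$.
\end{lemma}

\begin{proof}
The function $\varphi$ is a finite seminorm, so it is the pointwise maximum of the linear forms that it dominates. Writing $v=w+\Theta\kappa$, we see that it dominates $v\mapsto\Delta^\top v$ exactly when
\[
\Delta^\top w+\sum_j\kappa_j\theta_j^\top\Delta\le\Big(\|w\|_p^2+\sum_j\lambda_j^{-1}\kappa_j^2\Big)^{1/2}
\qquad\text{for all }w,\kappa .
\]
An index with $\lambda_j=0$ imposes no condition, and an index with $\lambda_j=\infty$ forces $\theta_j^\top\Delta=0$. Since the H\"older and Cauchy--Schwarz inequalities are sharp on the remaining terms, the display is equivalent to $c(\Delta)\le1$.
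\end{proof}

\subsection{A Taylor Bound for All Displacements}

\begin{lemma}
\label{lem:taylor}
Under Assumption~\ref{asm:loss}, there is $L\in L^2(\PP_*)$ such that, for all $\Delta\in\R^d$ and all $\beta=\beta_*+\zeta$ with $|\zeta|\le a$,
\begin{align*}
|h(x,y;\beta)-h(x,y;\beta_*)-J\zeta|&\le L|\zeta|^2,\\
|h(x+\Delta,y;\beta)-h(x,y;\beta)-\Xi^\top\Delta|&\le L|\Delta|(|\Delta|+|\zeta|).
\end{align*}
Here $L$, $J$ and $\Xi$ are evaluated at $(x,y)$.
\end{lemma}

\begin{proof}
We suppress $y$. Let $\bar M=\max_{|\beta'-\beta_*|\le1}M(\beta')$ and
\[
L=a^{-1}\big\{2K+(1+\bar M)(1+|J|^{1/2})\big\}\in L^2(\PP_*).
\]
Since $L\ge K$, Assumption~\ref{asm:loss}(d) and the mean value inequality give the first bound, and also the second when $|\Delta|\le a$.

Let $|\Delta|>a$. For a unit vector $e$ and $t=a/(1+|J|^{1/2})$, put
\[
f(v)=\frac{\ell(x+v;\beta-te)-\ell(x+v;\beta)}{t}
=\frac1t\int_0^te^\top h(x+v;\beta-\tau e)\,d\tau .
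\]
By Assumption~\ref{asm:loss}(c), $|\nabla^2f|\le2\bar M/t$. Convexity in $\beta$ and Taylor's theorem give
\[
e^\top h(x+\Delta;\beta)\le f(\Delta)\le f(0)+\nabla f(0)^\top\Delta+\bar M|\Delta|^2/t .
\]
For $|v|\le a$, Assumption~\ref{asm:loss}(d) gives $|\nabla_\beta h|\le|J|+K$ and $|\nabla_xh-\Xi^\top|\le K$ at every point in the integral. Hence $f(0)\le e^\top h(x;\beta)+t(|J|+K)$. Also $v\mapsto f(v)-e^\top\Xi^\top v$ is $K$-Lipschitz near zero, so $|\nabla f(0)-\Xi e|\le K$. Therefore
\[
e^\top\big\{h(x+\Delta;\beta)-h(x;\beta)-\Xi^\top\Delta\big\}
\le t(|J|+K)+K|\Delta|+\bar M|\Delta|^2/t\le L|\Delta|^2,
\]
where the last step uses $t(|J|+K)\le a(|J|^{1/2}+K)$ and $|\Delta|>a$. Maximizing over $e$ completes the proof.
\end{proof}

\subsection{Continuity of the Profile}

The last lemma plays no part in identifying the limits. It only places the sample paths in a space of continuous functions. Recall that $\gamma_n$ in \eqref{eq:gamma} tends to zero almost surely.

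\begin{lemma}
\label{lem:continuity}
In the setting of Section~\ref{sec:proof}, there is a constant $\gamma>0$ such that $\rho_n$ is continuous on $\{|u|\le k\}$ on the event $E_n\cap\{\gamma_n\le\gamma\}$.
\end{lemma}

\begin{proof}
Let $|u|\le k$. By \eqref{eq:ball}, $\sigma_{\M_n(u,T)}\ge2$ on $\{s=1\}$, so \eqref{eq:sep} gives $\{s_*\le1\}\subset\M_n(u,T)$. If a plan $U$ has moment $w=\mu_n(u,U)\ne0$, mix it in the ratio $1:s_*(w)$ with a plan of size at most $T$ and moment $-w/s_*(w)$. The mixture has moment zero and squared size at most
\[
F(u,U)=\|U\|_c^2+T^2s_*(\mu_n(u,U)).
\]
Since $F(u,U)=\|U\|_c^2$ for plans with moment zero, $\rho_n^2(u)=\inf_UF(u,U)$.

Choose $C$ with $s_*\le C|\cdot|$, and put $\gamma=(3dCT^2)^{-1}$ and $b=\max\{k,\max_i|\Xi_i|/\gamma\}$. Given a plan, let $A=\E[|U|^2\mathbf 1\{|U|>b\}]$ and reset $U$ to zero on $\{|U|>b\}$. This lowers $\|U\|_c^2$ by at least $A/d$. By Lemma~\ref{lem:taylor}, it moves $\mu_n(u,U)$ by at most
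\[
\E\big[\{|\Xi||U|+\gamma_n|U|(|U|+k)\}\mathbf 1\{|U|>b\}\big]\le3\gamma A .
\]
As $3\gamma CT^2=1/d$, the value of $F$ does not increase. The infimum may therefore be restricted to plans with $|U|\le b$. For these plans the functions $F(\cdot,U)$ are equicontinuous, because each $h(\cdot,y_i;\cdot)$ is uniformly continuous on compact sets. Their infimum is thus continuous.
\end{proof}

\end{document}
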